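# On Eliminating the Induction Order from Inductive Definitions with a First-Order Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Denecker, Bogaerts and Vennekens proved that all terminal induction processes respecting the order of an iterated inductive definition reach the same set, and that safe induction constructs this set without the order. Safe induction uses unbounded lookahead. They conjectured that the tractable well-founded semantics can replace it for the definitions met in practice.

We strengthen their theorem in two ways. First, its conclusion holds when the order matches the rules only locally, at the limit of one induction. Second, suppose that the definition is finite and first-order, and that this match follows from a first-order sentence, called a certificate. Then the defined set is the well-founded model of a logically equivalent definition with no new symbols. For a fixed definition and certificate, it is also computed in polynomial time in finite contexts, without the order.

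The condition is exact: an equivalent definition with a two-valued well-founded model throughout a class of contexts exists if and only if one certificate covers the class. Without a certificate, the set defined by a one-rule iterated definition in finite contexts need not be definable in least fixpoint logic, nor computable in polynomial time unless NP = RP.

## 1 Introduction

This paper concerns the order that accompanies a non-monotone inductive definition, and the cost of doing without it. The following running example is taken from Denecker, Bogaerts and Vennekens (2017), a paper cited below as DBV.

**Definition 1.1.** Two relations on the natural numbers are defined together:

- $x$ is *next* after $y$ if $x=y+1$;
- $x$ is *even* if it is $0$, or if it is next after a number that is not even.

In formal rules, this reads

$$\Delta_{ev1}=\left\{\begin{array}{l}\forall x\forall y\,(Next(x,y)\leftarrow x=y+1)\\ \forall x\,(Even(x)\leftarrow x=0\lor\exists y\,(Next(x,y)\land\neg Even(y)))\end{array}\right\}.$$

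Applying these rules at the wrong time produces the wrong set. An induction order prevents this by postponing some applications.

The main theorem of DBV concerns *iterated definitions*, those with a well-founded order that matches the dependencies in the rules. All terminal inductions that respect such an order have the same limit. This limit is independent of the order, because it is also reached by *safe* induction, which derives a fact only if no later derivations can make it underivable.

The theorem leaves two problems, both raised by its authors. Its hypothesis is restrictive: even $\Delta_{ev1}$ violates it. And its order-free construction is expensive, since checking safety is co-NP-hard for some fixed definitions. DBV conjecture (Sections 6 and 9) that, for the definitions occurring in practice, the defined set is the well-founded model and hence has a tractable order-free construction.

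We prove three results.

1. **A weaker hypothesis suffices** (Theorem 3.5). The order needs to match the rules only at the limit of one induction that respects it. We call this a *local order*. All iterated definitions have one, and so does $\Delta_{ev1}$.

2. **A first-order proof of the match eliminates the order** (Theorem 3.9). Fix a finite definition and a class of contexts, finite or infinite. The contexts have local orders whose match with the rules follows from one first-order sentence if and only if some logically equivalent definition has the defined set as its well-founded model throughout the class. In that case an explicit case analysis of bounded depth computes the defined set, in polynomial time on the finite contexts of the class (Corollary 5.8). The order need not be given, or even definable.

3. **The first-order hypothesis cannot be dropped** (Theorem 6.1). There is a one-rule definition, iterated in every member of a class of finite contexts, whose defined set is not definable there in least fixpoint logic. Unless NP = RP, no polynomial algorithm computes it there.

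The next section places these results among earlier ones.

## 2 Scope of the results and related work

### 2.1 Related work

The well-founded semantics is due to Van Gelder, Ross and Schlipf (1991). We use its description by well-founded inductions (Denecker and Vennekens, 2007). Denecker and Ternovska (2008) relate it to iterated induction under dependency conditions that treat the positive and negative occurrences in a rule body separately. Such conditions depend on how the body is written, whereas those of DBV depend only on its meaning.

The closest earlier results concern the *ultimate* well-founded semantics of Denecker, Marek and Truszczyński (2004). Denecker and Vennekens (2014) use it as an order-free construction for iterated definitions. Bogaerts, Vennekens and Denecker (2017, 2018) extend safe induction to lattice operators and show that well-founded fixpoints approximate its limit. Vanbesien, Bogaerts and Denecker (2025) develop still more precise approximations. Both safe and ultimate induction rely on tests that are co-NP-hard in general. Theorem 3.9 determines when a first-order test suffices.

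Letting the order depend on the model is the idea behind modular stratification (Ross, 1994) and the level mappings of Hitzler and Wendt (2005). Local orders adapt that idea. The proofs of Propositions 5.2 and 5.7, applied to supervaluation, show that a local order exists exactly when the ultimate well-founded model is two-valued. For such definitions, the work just cited already identifies that model with the limit of safe induction. Theorem 3.5 adds the confluence of the order-respecting inductions. The main new results are Theorems 3.9 and 6.1.

Our tools are classical. Lemma 5.4 is a form of the approximation of existential second-order formulas by finite games (Svenonius, 1965; Barwise and Schlipf, 1976). Lemma 5.6 combines a truth condition and a falsity condition into one Kleene formula, in the manner of Langholm (1988). Heuer and Wernhard (2024) apply interpolation to a different problem, the synthesis of strongly equivalent programs. Section 6 uses planted cliques and extension axioms. That unique solutions can escape fixpoint logic was shown by Dawar, Hella and Kolaitis (1995).

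### 2.2 Limits of the results

"Occurring in practice" is not a mathematical condition, so we settle a precise version of the conjecture of DBV. This version allows rule bodies to be replaced by logically equivalent ones. The allowance is necessary: $\{P\leftarrow\neg P,\ P\leftarrow P\}$ is an iterated definition (DBV, Example 7.3), but its well-founded model leaves $P$ undefined.

Theorem 3.9 concerns finite definitions with first-order bodies. A certificate must be valid in all its models, so an argument that relies on the finiteness of the domain need not supply one. Complexity is measured in the size of the context. The degree of the polynomial depends on the definition and the certificate, and we give no bound on the size of the rewritten definition.

## 3 Local orders and certificates

### 3.1 Preliminaries

A *definition* $\Delta$ is a set of rules $\forall\bar x\,(P(\bar x)\leftarrow\varphi)$, where $\varphi$ is a first-order formula built with $\land,\lor,\neg,\forall,\exists$. Predicates in heads are *defined*. The other non-logical symbols are *parameters*, and a *context* $\mathcal O$ is a structure interpreting them.

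Let $At$ be the set of *atoms* $P(\bar a)$, with $P$ defined and $\bar a$ in the domain of $\mathcal O$. We identify interpretations of the defined predicates with subsets of $At$. We write $X\vdash P(\bar a)$ if the body of some rule for $P$ holds of $\bar a$ in $\mathcal O$ expanded by $X$. A set $X$ is *saturated on* $S$ if it contains every $A\in S$ with $X\vdash A$.

A *natural induction from* $X$ is a sequence $(I_i)_{i\le\beta}$ such that:

- $I_0=X$;
- $I_i\subseteq I_{i+1}$, and $I_i\vdash A$ for each $A\in I_{i+1}\setminus I_i$;
- unions are taken at limit ordinals.

An atom in $I_{i+1}\setminus I_i$ has *stage* $i$. The *limit* is $I_\beta$, and the induction is *terminal* if its limit is saturated on $At$. When no starting set is mentioned, it is $\emptyset$.

An atom is *safely derivable* from $X$ if it is derivable from every member of every natural induction from $X$. An induction is *safe* if each atom of stage $i$ is safely derivable from $I_i$. All safe inductions to which no further atom can be safely added have the same limit, the *safely defined structure* (DBV, Theorem 4.9). In particular, every terminal safe induction has this limit.

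For a binary relation $\propto$ on $At$, write $B\prec A$ if $B\propto A$ and not $A\propto B$. Put

$$Dep(A)=\{B\mid B\propto A\},\qquad Low(A)=\{B\mid B\prec A\}.$$

An induction *respects* $\propto$ if $I_i$ is saturated on $Low(A)$ whenever $A$ has stage $i$. If $\propto$ is transitive and $\prec$ is well-founded, every such induction extends to a terminal one that respects $\propto$ (DBV, Proposition 5.1). One repeatedly adds an atom that is $\prec$-minimal among the missing derivable ones.

The relation $\propto$ is a *monotone dependency* if

$$X\cap Dep(A)\subseteq Y\ \text{ and }\ X\vdash A\quad\text{imply}\quad Y\vdash A \tag{1}$$

for every $A$ and all $X,Y$ that agree on $Low(A)$. If also $\propto$ is transitive and $\prec$ is well-founded, then $\propto$ *monotonically orders* $\Delta$, and $\Delta$ is an *iterated definition* in $\mathcal O$.

**Theorem 3.1** (DBV, Theorem 5.7). *If $\propto$ monotonically orders $\Delta$ in $\mathcal O$, there is a terminal natural induction respecting $\propto$, and the limit of every such induction is the safely defined structure.*

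### 3.2 Local orders

Condition (1) is imposed even on sets that are wrong below $A$, or that contain wrong atoms on which $A$ depends. We exempt these sets.

**Definition 3.2.** Given $\propto$ and $M\subseteq At$, the *window* of $A$ is

$$Win(A)=\{X\subseteq At\mid M\cap Low(A)\subseteq X\text{ and }X\cap Dep(A)\subseteq M\}.$$

The relation $\propto$ is a *monotone dependency at $M$* if (1) holds for every $A$ and all $X,Y\in Win(A)$.

A window is an interval under inclusion. It contains $M$, and all its members agree with $M$ on $Low(A)$.

**Definition 3.3.** A pair $(\propto,M)$ is a *local order* of $\Delta$ in $\mathcal O$ if:

- $\propto$ is transitive and $\prec$ is well-founded;
- $M$ is the limit of some terminal natural induction respecting $\propto$;
- $\propto$ is a monotone dependency at $M$.

A monotone dependency is one at every $M$. So every relation that monotonically orders $\Delta$ is part of a local order.

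**Example 3.4.** For $\Delta_{ev1}$, let $\propto$ put all $Next$ atoms below all $Even$ atoms, and $Even(m)$ below $Even(n)$ when $m<n$. Derive the atoms $Next(n+1,n)$ and then $Even(0),Even(2),\dots$. This induction is terminal and respects $\propto$. Let $M$ be its limit.

Members of $Win(Even(n))$ agree on $Next$ and on the evenness of smaller numbers, so they agree on whether $Even(n)$ is derivable. Derivability of a $Next$ atom is constant. Hence $(\propto,M)$ is a local order, although $\Delta_{ev1}$ is not an iterated definition (DBV, Example 7.1). ▲

**Theorem 3.5.** *Let $(\propto,M)$ be a local order of $\Delta$ in $\mathcal O$. Every natural induction respecting $\propto$ is safe, and every terminal one has limit $M$. Thus $M$ is the safely defined structure and is independent of the local order.*

The proof is in Section 4. We call $M$ the *defined structure*.

### 3.3 Certificates and first-order tests

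Now let $\Delta$ be finite. Merge the bodies for each defined predicate $P$ into one disjunction $\varphi_P(\bar x)$. A finite definition is *equivalent* to $\Delta$ if it has the same defined predicates, no new symbols, and logically equivalent merged bodies.

In formulas, letters such as $X,M,L,U$ stand for fresh copies of the tuple of defined predicates. We write $\varphi_P(\bar x;X)$ for the body evaluated on the copy $X$. The relation $\propto$ is represented by one fresh predicate for each pair of defined predicates. Inclusion, membership in a window and condition (1) are then first-order expressible.

**Definition 3.6.** A *certificate* is a first-order sentence $\tau$, over the parameters, $\propto$, $M$ and possibly further fresh symbols, such that $\propto$ is a monotone dependency at $M$ in every model of $\tau$. It *covers* $\mathcal O$ if $\mathcal O$ has an expansion satisfying $\tau$ in which $(\propto,M)$ is a local order.

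A certificate guarantees only the match between order and rules. It need not imply well-foundedness, or that $M$ is the limit of an induction.

**Example 3.7.** For a positive definition, such as transitive closure, "$\propto$ relates all pairs of atoms" is a certificate. For the definition of satisfaction in propositional logic, it suffices to say that the atoms for the immediate subformulas of a formula lie strictly below the atom for that formula. For $\Delta_{ev1}$, take "every $Next$ atom is strictly below every $Even$ atom, and $Next(x,y)\in M$ implies $Even(y)\prec Even(x)$". ▲

Our order-free constructions maintain a lower bound $L$ and an upper bound $U$ for the defined structure.

**Definition 3.8.** A *test* for $\Delta$ consists of first-order formulas $t_P(\bar x;L,U)$ and $f_P(\bar x;L,U)$, over the parameters and $L,U$ only. In every context, and for all $L\subseteq X\subseteq U$, they must satisfy

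$$t_P(\bar x;L,U)\Rightarrow\varphi_P(\bar x;X),\qquad f_P(\bar x;L,U)\Rightarrow\neg\varphi_P(\bar x;X).$$

The test *accepts* $P(\bar a)$ in $(L,U)$ if $t_P$ holds of $\bar a$, and *rejects* it if $f_P$ does.

A *run* is a possibly transfinite sequence $(L_i,U_i)_{i\le\beta}$ starting at $(\emptyset,At)$. At limits it takes the union of the lower bounds and the intersection of the upper bounds. A step from $(L,U)$ chooses a non-empty $W\subseteq U\setminus L$ and is of one of two kinds:

- an *accepting step* goes to $(L\cup W,U)$, provided every atom of $W$ is accepted in $(L,U)$;
- a *rejecting step* goes to $(L,U\setminus W)$, provided every atom of $W$ is rejected in $(L,U\setminus W)$.

A run is *maximal* if no step applies to its last pair, and *total* if $L_\beta=U_\beta$.

Maximal runs exist, since every step decides a new atom.

Write $\varphi_P(\bar x;Y,Z)$ for the body with positive occurrences of defined predicates read in $Y$ and negative ones in $Z$. The *Kleene test* of $\Delta$ is given by $t_P=\varphi_P(\bar x;L,U)$ and $f_P=\neg\varphi_P(\bar x;U,L)$. Its runs are the well-founded inductions. All maximal ones end in the same pair, the *well-founded model* (Denecker and Vennekens, 2007), which is *two-valued* if its bounds coincide.

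Section 5 defines explicit tests $T_0,T_1,\dots$ from $\Delta$ alone. The test $T_k$ performs a case analysis of depth $k$.

**Theorem 3.9.** *Let $\Delta$ be a finite definition and $\mathcal K$ any class of contexts. The following are equivalent.*

1. *One certificate covers every context in $\mathcal K$.*
2. *For some $k$, all maximal runs of $T_k$ are total in every context in $\mathcal K$.*
3. *Some definition equivalent to $\Delta$ has a two-valued well-founded model in every context in $\mathcal K$.*
4. *Some test for $\Delta$ has a total run in every context in $\mathcal K$.*

*Moreover, the lower bounds of any total run of a test form a terminal safe natural induction. Hence all these constructions yield the defined structure.*

The proof is in Section 5. Its specialization to the setting of Theorem 3.1 is our version of the conjecture of DBV.

**Corollary 3.10.** *Let $\Delta$ be finite. Let $\Theta$ be a first-order theory over the parameters, $\propto$ and further fresh symbols, in all of whose models $\propto$ is a monotone dependency. Then there is a definition $\Delta'$ equivalent to $\Delta$ with the following property. In every model of $\Theta$ where $\propto$ is transitive and $\prec$ is well-founded, the well-founded model of $\Delta'$ is two-valued and equals the limit of every terminal natural induction respecting $\propto$.*

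*Proof.* The theory entails the sentence, in fresh symbols $X,Y$, that expresses monotone dependency. By compactness, so does a finite part of it. The conjunction of that part is a certificate covering all the contexts in question. Apply Theorems 3.9 and 3.5. ∎

## 4 Confluence under a local order

Fix a local order $(\propto,M)$ and a terminal induction $(I_i)$ that respects $\propto$ and has limit $M$.

The *layer* of $A$ is $Lay(A)=\{A\}\cup(Dep(A)\setminus Low(A))$. Transitivity gives two facts:

- If $B\in Lay(A)$, then $A$ and $B$ have the same sets $Dep$, $Low$ and $Win$.
- If $B\prec A$, then $Dep(B)\subseteq Low(A)$.

Since members of $Win(A)$ agree with $M$ on $Low(A)$, it follows that $Win(A)\subseteq Win(B)$ whenever $B\propto A$.

Taking $Y=M$ in (1), and using that $M$ is saturated, we also obtain

$$X\in Win(A)\ \text{ and }\ X\vdash A\quad\text{imply}\quad A\in M. \tag{2}$$

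**Lemma 4.1.** *For every atom $A$:*

*(a) If $X\subseteq M$ is saturated on $Low(A)$, then $X\in Win(A)$.*

*(b) If $X\in Win(A)$ and $(M\cap Lay(A))\setminus X$ is non-empty, then $X$ derives an atom of that set.*

*Proof.* We prove both claims by induction on $\prec$.

(a) We must show that each $B\in M\cap Low(A)$ belongs to $X$. Both $Low(B)$ and $Lay(B)$ are contained in $Low(A)$, so $X$ is saturated on them. Claim (a) for $B$ gives $X\in Win(B)$. Claim (b) for $B$ then gives $M\cap Lay(B)\subseteq X$, so $B\in X$.

(b) Choose $B\in(M\cap Lay(A))\setminus X$ of least stage $i$. The set $I_i\subseteq M$ is saturated on $Low(B)=Low(A)$. By (a), $I_i\in Win(A)=Win(B)$.

We have $I_i\cap Low(A)\subseteq X$ because $X\in Win(A)$, and $I_i\cap Lay(A)\subseteq X$ by the choice of $i$. Thus $I_i\cap Dep(B)\subseteq X$. Since $I_i\vdash B$, condition (1) gives $X\vdash B$. ∎

**Lemma 4.2.** *If $X\in Win(A)$ and $X\vdash A$, then $A$ is safely derivable from $X$.*

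*Proof.* Suppose $Y\in Win(A)$ derives some $B\in Dep(A)$. Then $Y\in Win(B)$, so $B\in M$ by (2). Hence adding derivable atoms to $Y$ keeps it in $Win(A)$. The window is also closed under non-empty unions. So every member of a natural induction from $X$ lies in $Win(A)$ and contains $X$. By (1), it derives $A$. ∎

*Proof of Theorem 3.5.* Let $(J_j)$ respect $\propto$. We show by induction that $J_j\subseteq M$ and that all its steps are safe. The initial and limit cases are immediate.

Suppose $J_j\subseteq M$ and $A\in J_{j+1}\setminus J_j$. Lemma 4.1(a) gives $J_j\in Win(A)$. Then $A\in M$ by (2), and its derivation is safe by Lemma 4.2.

Suppose the induction is terminal, with limit $J$, and let $A\in M$. Lemma 4.1(a) gives $J\in Win(A)$. As $J$ is saturated, Lemma 4.1(b) gives $A\in J$. Hence $J=M$. Being the limit of a terminal safe induction, $M$ is the safely defined structure. ∎

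## 5 Constructing the defined set without the order

**What a test must decide.** A test may leave many questions unanswered, provided it is exact inside windows.

**Definition 5.1.** A test is *sharp* for $(\propto,M)$ if, for every $A$ and all $L\subseteq U$ in $Win(A)$, it accepts $A$ in $(L,U)$ when $L\vdash A$ and rejects $A$ in $(L,U)$ when $U\nvdash A$.

**Proposition 5.2.** *If a test is sharp for a local order $(\propto,M)$, all its maximal runs end in $(M,M)$.*

*Proof.* We keep the notation of Section 4. We first show that $L\subseteq M\subseteq U$ throughout a run. This holds initially and is preserved at limits. An accepted atom is derivable from $M$ and so belongs to $M$.

Consider a rejecting step with set $W$. Suppose $W$ meets $M$, and choose $B\in W\cap M$ of least stage $i$. Put $X=L\cup I_i$. Then $L\subseteq X\subseteq U\setminus W$, so rejection implies $X\nvdash B$. But $I_i\in Win(B)$ by Lemma 4.1(a), and $I_i\subseteq X\subseteq M$, so $X\in Win(B)$. Condition (1) gives $X\vdash B$, a contradiction.

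It remains to show that a step applies whenever $L\subseteq M\subseteq U$ and $L\ne U$. Let $A$ be $\prec$-minimal in $U\setminus L$. Then $L$, $M$ and $U$ agree on $Low(A)$. Put

$$W=(U\cap Lay(A))\setminus M.$$

Both $L$ and $U\setminus W$ lie in $Win(A)$, which is the window of every atom in $Lay(A)$.

If $W\neq\emptyset$, then by (2) no atom of $W$ is derivable from $U\setminus W$. By sharpness, a rejecting step applies.

If $W=\emptyset$, then $U\in Win(A)$ and $A\in M\setminus L$. By Lemma 4.1(b), $L$ derives some $B\in(M\cap Lay(A))\setminus L$. By sharpness, an accepting step applies. ∎

**Bounded case analysis.** Suppose someone claims that a set between $L$ and $U$ satisfies a formula. We may ask which side of a disjunction holds, ask for a witness of an existential formula, or choose an instance of a universal one. The formula $\rho_k$ below says that $k$ moves suffice to force a contradiction.

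**Definition 5.3.** Let $H$ be a finite set of formulas in negation normal form over the vocabulary of $\Delta$. Let $\rho_0(H)$ be the disjunction of the following formulas, where $Q$ ranges over defined predicates:

- $\neg\lambda$, for each literal $\lambda\in H$ without a defined predicate;
- $\neg U_Q(\bar s)$, for each $Q(\bar s)\in H$;
- $L_Q(\bar s)$, for each $\neg Q(\bar s)\in H$;
- $\bar s=\bar t$, for each pair $Q(\bar s),\neg Q(\bar t)\in H$.

Let $\rho_{k+1}(H)$ be the disjunction of $\rho_k(H)$ and the following formulas, with $z$ fresh:

- $\rho_k(H\cup\{\psi,\chi\})$, for each $\psi\land\chi\in H$;
- $\rho_k(H\cup\{\psi\})\land\rho_k(H\cup\{\chi\})$, for each $\psi\lor\chi\in H$;
- $\exists z\,\rho_k(H\cup\{\psi(z)\})$, for each $\forall y\,\psi(y)\in H$;
- $\forall z\,\rho_k(H\cup\{\psi(z)\})$, for each $\exists y\,\psi(y)\in H$.

Define $T_k$ by $t_P=\rho_k(\{\neg\varphi_P\})$ and $f_P=\rho_k(\{\varphi_P\})$, after putting both arguments in negation normal form.

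If some $X$ between $L$ and $U$ satisfies $H$ under an assignment, then $\rho_k(H)$ is false under it. This follows by induction on $k$, choosing disjuncts and witnesses that are true in $X$. So $T_k$ is a test. Note that $U$ occurs only negatively in $\rho_k(H)$, and that $\rho_k(H)$ implies $\rho_{k+1}(H)$.

**Lemma 5.4.** *Let $\psi(\bar x)$ be in negation normal form over the vocabulary of $\Delta$. Let $\sigma(\bar x)$ be a first-order formula without the defined predicates, possibly with extra symbols. Suppose that, whenever $\sigma$ holds, $L\subseteq U$ and no set between $L$ and $U$ satisfies $\psi$. Then $\sigma\models\rho_k(\{\psi\})$ for some $k$.*

*Proof.* Otherwise, by compactness, $\sigma$ is consistent with all the formulas $\neg\rho_k(\{\psi\})$ together. Treat $\bar x$ as constants. Every consistent theory in a finite vocabulary has an at most countable *recursively saturated* model (Barwise and Schlipf, 1976). In such a model, every finitely satisfiable recursive set of formulas in one variable, with finitely many elements as parameters, is realized. We work in such a model.

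Call a finite set $H$, with an assignment to its free variables, *open* if every $\rho_k(H)$ is false. Then $\{\psi\}$ is open, and an open set $H$ has the following open extensions.

- For a conjunction in $H$, we may add both conjuncts.
- For a universal formula in $H$, we may add its instance at any element, assigned to a fresh variable.
- For a disjunction in $H$, we may add one of the disjuncts. For each $k$, one of the two extensions falsifies $\rho_k$. One extension does so for infinitely many $k$, hence for all $k$.
- For $\exists y\,\chi(y)\in H$, we may add some instance. Each formula $\neg\rho_k(H\cup\{\chi(z)\})$ holds of some element and implies those with smaller $k$. These formulas form a recursive set, so one element satisfies them all.

Since the model is countable, we can build an increasing sequence of open sets, starting with $\{\psi\}$, that eventually treats every compound formula that appears, and every universal formula at every element. Let $H^*$ be its union. Let $X$ consist of $L$ and the atoms denoted by the literals $Q(\bar s)\in H^*$ with $Q$ defined.

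Since $\rho_0$ is false throughout the sequence, $X\subseteq U$ and $X$ satisfies every literal in $H^*$. By induction on formulas, $X$ satisfies all of $H^*$. In particular it satisfies $\psi$, contrary to the assumption on $\sigma$. ∎

The formula $\rho_k(\{\psi\})$ contains none of the extra symbols of $\sigma$. This is what removes the order.

**Proposition 5.5.** *For every certificate $\tau$ there is a $k$ such that $T_k$ is sharp for $(\propto,M)$ in every model of $\tau$.*

*Proof.* For a defined predicate $P$, let $\sigma_P(\bar x)$ say that $\tau$ holds, that $L\subseteq U$, and that $L,U\in Win(P(\bar x))$.

Under $\sigma_P$, every $X$ between $L$ and $U$ lies in this window. By (1), all such $X$ derive $P(\bar x)$ if $L$ does, and none does if $U$ does not. Lemma 5.4 therefore gives, for all sufficiently large $k$,

$$\sigma_P\land\varphi_P(\bar x;L)\models\rho_k(\{\neg\varphi_P\}),\qquad \sigma_P\land\neg\varphi_P(\bar x;U)\models\rho_k(\{\varphi_P\}).$$

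There are finitely many $P$, so one $k$ serves for all of them. ∎

**From tests to the well-founded semantics.** We use Lyndon's interpolation theorem (Lyndon, 1959; Chang and Keisler, 1990). If $\gamma\models\delta$, there is a $\theta$ in their joint vocabulary with $\gamma\models\theta\models\delta$, such that every predicate other than equality that occurs positively, or negatively, in $\theta$ occurs with that sign in both $\gamma$ and $\delta$. Truth constants are allowed. We need no restriction on function symbols or constants.

**Lemma 5.6.** *For every test there is a definition $\Delta'$ equivalent to $\Delta$ whose Kleene test, in every pair $L\subseteq U$, accepts and rejects at least the atoms that the given test does.*

*Proof.* For each $P$, consider the formulas

$$\gamma_1:\quad L_1\subseteq Y\land Z\subseteq U_1\land L_1\subseteq U_1\land\big(t_P(\bar x;L_1,U_1)\lor(L_1=U_1\land\varphi_P(\bar x;L_1))\big),$$

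$$\gamma_2:\quad L_2\subseteq Z\land Y\subseteq U_2\land L_2\subseteq U_2\land\big(f_P(\bar x;L_2,U_2)\lor(L_2=U_2\land\neg\varphi_P(\bar x;L_2))\big).$$

If both held, then $L_1\subseteq Y\subseteq U_2$ and $L_2\subseteq Z\subseteq U_1$. So $L_1\cup L_2$ would lie between $L_1$ and $U_1$, and also between $L_2$ and $U_2$. It would satisfy $\varphi_P$ by $\gamma_1$ and falsify it by $\gamma_2$. Hence $\gamma_1\models\neg\gamma_2$.

Let $\theta_P(\bar x;Y,Z)$ be a Lyndon interpolant, with $\bar x$ treated as constants. It contains none of $L_1,U_1,L_2,U_2$. As in $\gamma_1$, the predicates $Y$ occur only positively and the predicates $Z$ only negatively.

Give all six copies the same value $X$. Then $\gamma_1$ holds if $\varphi_P(\bar x;X)$ does, and $\gamma_2$ holds otherwise. So $\theta_P(\bar x;X,X)$ is logically equivalent to $\varphi_P(\bar x;X)$. Let $\Delta'$ have the bodies $\theta_P$, with the defined predicates substituted for both $Y$ and $Z$. Its Kleene test consists of $\theta_P(\bar x;L,U)$ and $\neg\theta_P(\bar x;U,L)$.

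Let $L\subseteq U$. If $t_P(\bar x;L,U)$ holds, then $\gamma_1$ holds with $L_1=Y=L$ and $U_1=Z=U$. This gives $\theta_P(\bar x;L,U)$. If $f_P(\bar x;L,U)$ holds, then $\gamma_2$ holds with $L_2=Z=L$ and $U_2=Y=U$. This gives $\neg\theta_P(\bar x;U,L)$. ∎

**Recovering an order from a run.** The converse direction is where local orders are needed.

**Proposition 5.7.** *For every test there is a certificate covering each context in which the test has a total run. The lower bounds of such a run form a terminal natural induction respecting a local order.*

*Proof.* The endpoints of $Win(A)$ are

$$L^A=M\cap Low(A),\qquad U^A=M\cup(At\setminus Dep(A)).$$

Let $\tau$ say that every $A\in M$ is accepted in $(L^A,U^A)$ and every $A\notin M$ is rejected in $(L^A,U^A)$. This is a first-order sentence. In its models, derivability of $A$ is constant on $Win(A)$, so $\tau$ is a certificate.

Let $(L_i,U_i)_{i\le\beta}$ be a run ending in $(M,M)$. Let $r(A)$ be the index $i$ such that the step from $i$ to $i+1$ decides $A$. Define $B\propto A$ if $r(B)<r(A)$, or if $A$ and $B$ are decided in the same rejecting step. This relation is transitive. Also $B\prec A$ means $r(B)<r(A)$, so $\prec$ is well-founded.

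For $i=r(A)$, the pair $(L^A,U^A)$ is $(L_i,U_i)$ when $A\in M$, and $(L_i,U_{i+1})$ when $A\notin M$. Hence $\tau$ holds.

An atom accepted in $(L_i,U_i)$ is derivable from $L_i$. So $(L_i)$ is a natural induction with limit $M$. If $B\notin M$ and $j\ge r(B)$, then $L_{r(B)}\subseteq L_j\subseteq U_{r(B)+1}$, so $L_j\nvdash B$. It follows that each $L_j$ is saturated on $\{B\mid r(B)<j\}$. The induction is therefore terminal and respects $\propto$, and $(\propto,M)$ is a local order. ∎

*Proof of Theorem 3.9.* Assume statement 1. By Proposition 5.5, a single $T_k$ is sharp for a local order in every context of $\mathcal K$. Proposition 5.2 gives statement 2.

Apply Lemma 5.6 to this $T_k$. The Kleene test of the resulting $\Delta'$ is a test for $\Delta$ and is also sharp. Proposition 5.2 gives statement 3.

Each of statements 2 and 3 implies statement 4, which implies statement 1 by Proposition 5.7. The final assertion follows from Proposition 5.7 and Theorem 3.5. ∎

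The number $k$ and the definition $\Delta'$ can be computed from $\Delta$ and $\tau$ by enumerating first-order proofs.

**Complexity in finite contexts.** To compute the defined structure, not even $k$ needs to be known.

**Corollary 5.8.** *For each finite $\Delta$ there is an algorithm whose only input is a finite context $\mathcal O$, with the following properties. It halts exactly when $\Delta$ has a local order in $\mathcal O$, and then returns the defined structure. For each fixed certificate, it runs in polynomial time on the finite contexts covered by that certificate.*

*Proof.* For $k=0,1,2,\dots$, compute a maximal run of $T_k$, and stop at the first total one. If the algorithm stops, a local order exists and the result is correct, by Proposition 5.7 and Theorem 3.5.

Conversely, let $(\propto,M)$ be a local order. A sentence describing the finite structure $(\mathcal O,\propto,M)$ up to isomorphism is a certificate covering $\mathcal O$. So the algorithm stops, by Theorem 3.9.

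For a fixed certificate, that theorem bounds the values of $k$ that are tried. Each $T_k$ is first-order and is evaluated in polynomial time. A run has at most $|At|$ steps, and accepting steps are found by inspection.

To find a rejecting step, start with $W=U\setminus L$ and repeatedly delete atoms that are not rejected in $(L,U\setminus W)$. Since $U$ occurs only negatively in $T_k$, every set that permits a rejecting step remains inside $W$. Thus such a step exists exactly when the final $W$ is non-empty, and then $W$ provides one. ∎

**Summary: consequences for informal definitions.** An author who states an induction order invites the reader to check that it fits the rules. If this check is a first-order argument, its only trace in the construction is the number $k$. A case analysis of that depth finds safe derivations until the defined set is complete.

## 6 Beyond certificates

One might expect every iterated definition to have a tractable order-free construction, since its defined set is easy to compute in a finite context once the order is given.

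Consider finite graphs with an equivalence relation on the vertices, whose classes we call *blocks*. A *transversal clique* is a clique with exactly one vertex in each block. Let $\kappa$ be a first-order sentence saying that $C$ is a transversal clique, and put

$$\Delta_{cl}=\{\ \forall x\,(C(x)\leftarrow C(x)\lor\neg\kappa)\ \}.$$

Let $\mathcal K_{cl}$ be the class of these contexts that have at most one transversal clique. We identify atoms with vertices.

**Theorem 6.1.** *The definition $\Delta_{cl}$ is iterated in every context of $\mathcal K_{cl}$, by an order with no $\prec$-chain of three atoms. Nevertheless:*

*(a) No formula of least fixpoint logic defines its defined set throughout $\mathcal K_{cl}$. In particular, no finite definition does so under the well-founded semantics, even with auxiliary defined predicates.*

*(b) Unless NP = RP, no polynomial-time algorithm computes its defined set throughout $\mathcal K_{cl}$.*

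*Proof.* If there is no transversal clique, every atom is always derivable. The empty relation monotonically orders $\Delta_{cl}$, and all vertices are in the defined set.

Otherwise let $S$ be the unique transversal clique, and put $B\propto A$ exactly when $A\notin S$. This relation is transitive, and $B\prec A$ holds exactly when $B\in S$ and $A\notin S$.

Atoms of $S$ are always derivable. An atom outside $S$ is derivable from every set except $S$. If $X\subseteq Y$ agree on $S$ and $Y=S$, then $X=S$. This proves (1), so $\propto$ monotonically orders $\Delta_{cl}$. The induction $\emptyset,S$ is terminal and respects $\propto$. Hence the defined set is $S$.

(a) The true atoms of the well-founded model of a finite definition are definable in least fixpoint logic (Van Gelder, 1993). For each formula of that logic there is a $k$ such that, on finite structures, it cannot distinguish elements from which Duplicator wins the infinite $k$-pebble game (Ebbinghaus and Flum, 1999). So fix $k\ge2$. It suffices to find a context in $\mathcal K_{cl}$ whose defined set is a non-empty proper subset, and in which Duplicator wins from any two vertices.

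Take $m\ge k$ blocks of $m$ vertices each, with no edges inside blocks. Choose a transversal $S$ and make it a clique. Join every other pair from different blocks independently with probability $1/2$.

At most $m^{2j}$ transversals differ from $S$ in exactly $j\ge1$ blocks. To be a clique, each needs $\binom j2+j(m-j)\ge j(m-1)/2$ random edges. The probability of a second transversal clique is therefore at most

$$\sum_{j=1}^m\big(m^2\,2^{-(m-1)/2}\big)^j,$$

which tends to $0$ as $m$ grows.

Consider also the following extension property. For every set $F$ of fewer than $k$ vertices, every block $D$ and every $N\subseteq F\setminus D$, some vertex of $D\setminus F$ has exactly $N$ as its neighbours in $F$.

For given $F,D,N$, there are at least $m-k$ candidates in $D\setminus(F\cup S)$. They succeed independently, each with probability at least $2^{-k}$. So all fail with probability at most $(1-2^{-k})^{m-k}$. The number of triples $F,D,N$ is polynomial in $m$. For large $m$, some graph therefore has both the extension property and $S$ as its only transversal clique.

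In this graph, any partial isomorphism with fewer than $k$ pairs extends to any new vertex $u$. If the block of $u$ meets the domain of the map, use the corresponding block on the other side. Otherwise use a block that misses the range. The extension property supplies an image with the required neighbours. The same argument applies to the inverse map. Thus Duplicator wins from any two vertices, while $S$ is non-empty and proper.

(b) Given a 3-CNF formula, make one block for each clause. Its vertices are the assignments to the variables of the clause that satisfy it. Join vertices of different blocks when they agree on shared variables. Transversal cliques correspond bijectively to satisfying assignments of the formula.

If the formula has at most one satisfying assignment, this context lies in $\mathcal K_{cl}$. The formula is then satisfiable exactly when the defined set is a transversal clique, which is easily checked. A polynomial algorithm for the defined set would therefore decide satisfiability of 3-CNF formulas with at most one satisfying assignment. By Valiant and Vazirani (1986), and the usual parsimonious reduction to 3-CNF, this implies NP = RP. ∎

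By Theorem 3.9, no single certificate covers $\mathcal K_{cl}$, although each of its contexts has one of its own. Finding the order used above amounts to finding the clique.

## 7 Conclusion

The confluence theorem of Denecker, Bogaerts and Vennekens holds as soon as the order matches the rules at the limit of one induction that respects it. For a finite definition, that match has a first-order certificate on a class of contexts exactly when, up to logical equivalence of the rule bodies, the standard well-founded semantics constructs the defined set throughout the class. Without a certificate, the defined set is still independent of the order, but computing it without the order can be as hard as satisfiability with at most one solution.

We leave open how large the equivalent definition must be, compared with a proof that the order matches the rules.
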